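\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\conv}{Conv}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}

\title{Planar positivity cones of hinge functions: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schicho, Tewari and Warren characterised the planar cones which occur as the set where a ReLU network with one hidden layer is positive. We give a short proof of their theorem. In place of an interpolation between rays and its case analysis, we define the required function by a single formula, as a minimum of two terms.
\end{abstract}

\section{Introduction}

A \textit{hinge function} on $\R^d$ is a function of the form
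\begin{equation}\label{eq:hinge}
h(p)=L_0(p)+\sum_{i=1}^n c_i\,|L_i(p)|,
\end{equation}
with affine linear functions $L_i$ and real coefficients $c_i$. Rescaling the $L_i$ shows that one may equally well require $c_i=\pm1$. These are the functions computed by ReLU networks with one hidden layer and skip connections. The \textit{positivity set} of $h$ is $\{p: h(p)>0\}$, the set of inputs which the network accepts.

Much is known about which \emph{functions} have the form \eqref{eq:hinge}. In one variable, all continuous piecewise linear functions do \cite{CK}. In two variables $\max(0,x,y)$ does not \cite{HBDS}, and general criteria are given in \cite{CD,KPS}. Schicho, Tewari and Warren \cite{STW} asked which \emph{sets} are positivity sets. They found a necessary condition in every dimension, and proved that it is sufficient for cones in the plane.

Most of their proof, which is the only earlier one we know of, concerns sufficiency. They divide a half plane into sectors of three types, separated by rays of three types, prescribe values on these and on auxiliary rays, and interpolate. They then examine the nine pairings of types, treat the edge of the half plane by further cases, and finally determine the positivity set of the result.

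Here we start instead from any homogeneous piecewise linear function $u\ge0$ which is positive exactly on the cone. We turn it into a hinge function by setting
\begin{equation}\label{eq:formula}
h(p)=\min\{\,u(p),\ u(-p)+\ell(p)\,\}
\end{equation}
for a linear form $\ell$. Whatever $\ell$ is, we have $h(p)-h(-p)=\ell(p)$, and in the plane this identity makes $h$ a hinge function. It only remains to choose $\ell$ so that the second term of the minimum is positive on the cone.

The idea that the linearity of $h(p)-h(-p)$ governs the problem is due to \cite{STW}, and our proof of necessity is theirs with the gradients removed. What is new is formula \eqref{eq:formula} and the choice of $\ell$ in Lemma \ref{lem:form}. The only result used without proof is the separation theorem for convex sets.

\section{Preliminaries}

\subsection{Statement of main results}

We keep the terminology of \cite{STW}. A \textit{polytopal set} in $\R^d$ is a finite union of finite intersections of open half spaces. It is a \textit{polytopal cone} if it is also closed under multiplication by positive scalars. To a polytopal cone $C$ we attach the cones
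\[
R_C=\{p\in C: -p\notin C\},\qquad G_C=\{p\in\partial C: -p\in\partial C\},
\]
written $R$ and $G$ when no confusion can arise. We denote the convex hull by $\conv$ and the linear span by $\langle\,\cdot\,\rangle$, with $\langle\emptyset\rangle=\{0\}$.

\begin{theorem}[Schicho--Tewari--Warren]\label{thm:main}
For a polytopal cone $C\subseteq\R^2$, a hinge function with positivity set $C$ exists if and only if
\[
\langle G_C\rangle\cap\conv(R_C)=\emptyset .
\]
\end{theorem}

Necessity takes no more work in its general, local form. Let $P\subseteq\R^d$ be a polytopal set and let $q\in\R^d$. Near $q$, each inequality defining $P$ holds everywhere, fails everywhere, or has its bounding hyperplane passing through $q$. Hence $P-q$ agrees near the origin with a unique polytopal cone $C_q$, the \textit{local cone} of $P$ at $q$.

\begin{theorem}[Schicho--Tewari--Warren]\label{thm:local}
If $P\subseteq\R^d$ is the positivity set of a hinge function, then each of its local cones satisfies $\langle G\rangle\cap\conv(R)=\emptyset$.
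\end{theorem}

\subsection{Conewise linear functions}

By a \textit{sector} we mean the set of non-negative combinations of two linearly independent vectors in $\R^2$. A function on $\R^2$ is \textit{conewise linear} if the plane can be cut into finitely many sectors on each of which it agrees with a linear form. Such functions are continuous and positively homogeneous. By refining the sectors, one sees that the class is closed under linear combinations, maxima, minima and the substitution $p\mapsto-p$.

\begin{lemma}\label{lem:u}
For every polytopal cone $C\subsetneq\R^2$ there is a conewise linear function $u$ which is positive on $C$ and zero elsewhere.
\end{lemma}

\begin{proof}
An open cone containing the origin is the whole plane, so $0\notin C$. The set $C$ meets the unit circle in a finite union of open arcs, which, allowing overlaps, we may take to be shorter than $\pi$. Thus $C=\bigcup_{j=1}^k\{A_j>0,\ B_j>0\}$ for some linear forms $A_j,B_j$. Take
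\[
u=\max\{0,\ \min(A_1,B_1),\ \dots,\ \min(A_k,B_k)\}.\qedhere
\]
\end{proof}

\section{Examples}

The following two examples show formula \eqref{eq:formula} at work. The proofs do not depend on them.

\begin{example}
Let $C$ be the open positive quadrant, and take $u=\max\{0,\min(x,y)\}$ and $\ell=x+y$. Since $\ell>0$ on $C$, the minimum \eqref{eq:formula} is positive exactly on $C$. Written with absolute values, it reads
\[
2h=x+y+|x|+|y|-|x+y|-|x-y|.
\]
\end{example}

\begin{example}
Let $C$ be the union of the half plane $y>0$ and the wedge $y<-|x|$. Here $G$ is the $x$-axis and $R=\{0<y\le|x|\}$. Take $u=\max\{0,\,y,\,-y-|x|\}$ and $\ell=y/2$. Now $\ell$ is negative on the wedge, but there $u(-p)+\ell(p)=|y|/2$ is still positive. So \eqref{eq:formula} again has positivity set $C$, and it expands to
\[
4h=y+|y|+2|x-y|+2|x+y|-|2x-y|-|2x+y|.
\]
\end{example}

\section{The local condition}

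We first prove Theorem \ref{thm:local}. A cone is its own local cone at the origin, so this includes the `only if' direction of Theorem \ref{thm:main}.

\begin{proof}[Proof of Theorem \ref{thm:local}]
Let $P$ be the positivity set of the function \eqref{eq:hinge}. After a translation it suffices to consider the local cone $C_0$. Each $|L_i|$ is an even function if $L_i(0)=0$, and is affine near the origin otherwise. So there are a linear form $\ell$ and an open ball $U$ centred at the origin with
\[
h(p)-h(-p)=\ell(p)\qquad\text{for all } p\in U.
\]
Shrink $U$ so that $P\cap U=C_0\cap U$. For $p\in R\cap U$ we have $h(p)>0\ge h(-p)$, so $\ell(p)>0$. For $p\in G\cap U$ continuity gives $h(p)=h(-p)=0$, so $\ell(p)=0$. As $R$ and $G$ are cones, $\ell$ is positive on $\conv(R)$ and zero on $\langle G\rangle$. These two sets are therefore disjoint.
\end{proof}

\section{The converse direction of Theorem \ref{thm:main}}

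The whole plane is the positivity set of the constant $1$. By Lemma \ref{lem:u}, every other polytopal cone is covered by the next statement.

\begin{prop}\label{prop:converse}
Let $C\subsetneq\R^2$ be a polytopal cone with $\langle G\rangle\cap\conv(R)=\emptyset$, and let $u$ be as in Lemma \ref{lem:u}. Then for a suitable linear form $\ell$, formula \eqref{eq:formula} defines a hinge function with positivity set $C$.
\end{prop}

We need a way to recognise hinge functions. The following is one half of \cite[Lemma 2]{STW}, where it is proved by induction. We obtain it from the one-variable formula of \cite{CK}.

\begin{lemma}\label{lem:hinge}
If $h:\R^2\to\R$ is conewise linear and $h(p)-h(-p)$ is a linear form $\ell(p)$, then $h$ is a hinge function.
\end{lemma}

\begin{proof}
The function $s=h-\ell/2$ is conewise linear and even. Its restriction $t\mapsto s(t,1)$ is continuous and piecewise affine, with finitely many breakpoints $t_i$. Let $2c_i$ be the jump in slope at $t_i$. Then $s(t,1)-\sum_i c_i|t-t_i|$ has no breakpoints, so it equals $\alpha t+\beta$ for some $\alpha,\beta\in\R$. By homogeneity and continuity,
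\[
s(x,y)=\alpha x+\beta|y|+\sum_i c_i\,|x-t_iy|\qquad\text{whenever } y\ge0 .
\]
From $s(1,0)=s(-1,0)$ we get $\alpha=0$. Both sides are now even, so the equation holds on the whole plane. Hence $h=\ell/2+s$ has the form \eqref{eq:hinge}.
\end{proof}

\subsection{Choosing the linear form}

We use the separation theorem in its weak form: if $A,B\subseteq\R^d$ are disjoint non-empty convex sets, then some non-zero linear form $\lambda$ satisfies $\lambda(p)\le\lambda(q)$ for all $p\in A$ and $q\in B$ (see \cite[Theorem 11.3]{Roc}).

\begin{lemma}\label{lem:form}
Under the hypotheses of Proposition \ref{prop:converse}, there is a linear form $\ell$ such that $u(-p)+\ell(p)>0$ for all $p\in C$.
\end{lemma}

\begin{proof}
If $R$ is empty, take $\ell=0$. Otherwise, separate $\langle G\rangle$ from $\conv(R)$. The separating form is bounded above on the subspace $\langle G\rangle$, so it vanishes there. We may thus choose linear coordinates $p=(x,y)$ with $y=0$ on $G$ and $y\ge0$ on $R$. It follows that
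\begin{equation}\label{eq:lower}
p\in\overline C\ \text{ and }\ y<0\quad\Longrightarrow\quad -p\in C.
\end{equation}
Indeed, if $p\in C$ this just says that $p\notin R$. If $p\in\partial C$, then passing to the limit gives $-p\in\overline C$, and $-p\notin\partial C$ because $p\notin G$.

We will find real numbers $a$, $b$ and $c\ge1$ such that
\begin{equation}\label{eq:goal}
u(p)\le c\,u(-p)+ax+by
\end{equation}
for all $p\in C$. Since $u>0$ on $C$, the form $\ell=(ax+by)/c$ then proves the lemma.

Cut the plane into finitely many sectors on which both $u(p)$ and $u(-p)$ are linear, and keep those which meet $C$. On such a sector $u$ is non-negative, linear and not identically zero. It is therefore positive in the interior, and so the sector lies in $\overline C$. By linearity, it suffices to satisfy \eqref{eq:goal} on the finite set $V\subseteq\overline C$ of unit vectors along the edges of these sectors. We choose the three constants one after another.
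\begin{enumerate}
\item Put $a=u(1,0)-u(-1,0)$. Then $u(p)=u(-p)+ax$ at the points of $V$ with $y=0$.
\item Take $b$ so large that $u(p)\le ax+by$ at the points of $V$ with $y>0$.
\item Take $c\ge1$ so large that \eqref{eq:goal} holds at the points of $V$ with $y<0$. This is possible because $u(-p)>0$ at these points, by \eqref{eq:lower}.
\end{enumerate}
As $u\ge0$ and $c\ge1$, the points in the first two steps satisfy \eqref{eq:goal} as well.
\end{proof}

Taking a large multiple of a non-negative term, as in the last two steps, is the device familiar from exact penalty functions \cite{Zan}.

\subsection{Verifying the formula}

\begin{proof}[Proof of Proposition \ref{prop:converse}]
Take $\ell$ from Lemma \ref{lem:form} and put $h(p)=\min\{u(p),\,u(-p)+\ell(p)\}$. On $C$ both terms are positive, and outside $C$ the first term is zero. So $h$ is positive exactly on $C$. Moreover, $h$ is conewise linear and
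\[
h(-p)+\ell(p)=\min\{u(-p)+\ell(p),\ u(p)\}=h(p),
\]
so $h$ is a hinge function by Lemma \ref{lem:hinge}.
\end{proof}

This completes the proof of Theorem \ref{thm:main}.

\end{document}
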